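# CONVEX DYNAMIC PROGRAMS WITH RECURSIVE UTILITY AND NO COMPUTABLE VALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bounded convex programs with a rational polyhedral technology, finitely many i.i.d. shocks and Epstein–Zin preferences with intertemporal elasticity above one. When relative risk aversion is at most one, the greatest fixed point of the Bellman operator is computable, with no interiority hypothesis. For every risk aversion above one and suitably chosen shock probabilities, we construct a linear economy in which no fixed point is computable, even up to a constant factor. In this economy the perturbation method of Bloise and Vailakis converges uniformly, but at no computable rate. For the same preferences and suitable probabilities, uniqueness of the fixed point is a $\Pi^0_2$-complete property of linear economies. Hence no condition with the logical form of the interiority hypothesis characterizes it.

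JEL classification: C61; C63; D81

Keywords: Recursive Utility; Bellman Operator; Computability

## 1. Introduction

Bloise and Vailakis [4] develop dynamic programming for concave aggregators that violate Blackwell's discounting condition. When an interior plan is feasible, they show that the lower and upper orbits of the Bellman operator have the same limit, so the value can be computed to any accuracy. Without interiority, they add $\epsilon>0$ to the aggregator and recover the greatest fixed point as $\epsilon$ vanishes. Two improvements suggest themselves: a bound on the error of this perturbation, and a verifiable condition that is both necessary and sufficient for uniqueness. We show that neither is available in general, even for standard preferences and linear technologies.

Later work has debated which fixed point to select. Bloise, Le Van and Vailakis [3] argue for the greatest, and Becker and Rincón-Zapatero [2] for the least. For Epstein–Zin preferences [9], Jaśkiewicz and Nowak [11] obtain uniqueness and explicit error bounds when returns are bounded away from zero. These results leave open whether some fixed point can always be computed when consumption may vanish.

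For polyhedral programs and an intertemporal elasticity above one, the answer depends on relative risk aversion $\gamma$. If $\gamma\le1$, the greatest fixed point is always computable (Proposition 1). If $\gamma>1$, there is a single economy with no computable fixed point at all (Proposition 2). In that economy a vector of stocks is multiplied each period by one of three nonnegative matrices, drawn with probabilities chosen to fit the preferences. The same construction gives the exact logical complexity of uniqueness (Proposition 3) and a lower bound for the perturbation method (Proposition 4).

The idea is to let shocks propose the moves of a counter machine. A false move triggers large consumption, and an agent with $\gamma>1$ attaches little importance to such lucky histories. The obstacle is that nonnegative matrices cannot subtract. True moves also generate consumption, slightly false moves cannot be told from true ones, and there are very many slightly false histories. We therefore tolerate errors that double at each step, while the scale of the computation quadruples. Tolerated errors never alter the run. The others are rewarded so heavily that their total influence is bounded.

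Section 2 describes the program and Section 3 the construction. Sections 4–6 deal with values, uniqueness and the perturbation method. Section 7 discusses earlier work. Proofs are in the appendix.

## 2. Recursive program

**2.1. Preferences.** Shocks are i.i.d. on a finite set $Z$, with probabilities $p_z>0$. For $\beta,\rho$ in $(0,1)$ and $\gamma>0$, the aggregator and the certainty equivalent are
$$W(c,v)=\big((1-\beta)c^\rho+\beta v^\rho\big)^{1/\rho},\qquad (Mv)(x)=\Big(\sum_z p_z\,v(x,z)^{1-\gamma}\Big)^{1/(1-\gamma)}.$$
When $\gamma=1$, $M$ is the geometric mean. It is extended by continuity, so for $\gamma\ge1$ it vanishes whenever some $v(x,z)$ does. These preferences satisfy the standing assumptions of [4]. We write
$$\delta=\beta^{1/\rho},\qquad\kappa=(1-\beta)^{1/\rho},$$
so that $W(c,v)\ge\max\{\kappa c,\delta v\}$. Preference parameters and probabilities are computable real numbers throughout.

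**2.2. Technology.** A program is *polyhedral* if it has the following rational data: a polytope $X$ of states; for each $z$, a correspondence $G(\cdot,z)$ from $X$ to $X$ with non-empty values, whose graph is a polytope; and an affine return $c(\cdot,\cdot,z)$ on this graph, with values in $[0,1]$.

It is a *linear economy* if $X$ lies in the positive orthant and
$$G(x,z)=\{A(z)x\},\qquad c=b(z)\cdot x,$$
for nonnegative matrices $A(z)$ and nonnegative vectors $b(z)$.

**2.3. Bellman operator.** On bounded nonnegative functions, set
$$(Tv)(x,z)=\sup_{x'\in G(x,z)}W\big(c(x,x',z),(Mv)(x')\big).$$
We use three results of [4].

- The orbits $T^t0$ and $T^t1$ consist of continuous functions and converge monotonically to fixed points $\underline v$ and $\bar v$ (Lemmas 2, 5 and 6).
- These limits coincide under the *Interiority Hypothesis*: from every non-trivial state, some plan keeps consumption eventually bounded away from zero, uniformly over histories (Proposition 3). A state is trivial if it cannot be left and yields no consumption.
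- For small $\epsilon>0$, the extreme orbits of $T+\epsilon$ have a common limit $v_\epsilon$. This limit is continuous and decreases to $\bar v$ as $\epsilon\downarrow0$ (Lemma 7 and its proof, and Proposition 4).

Every fixed point satisfies $\sup v\le W(1,\sup v)$, hence $v\le1$ and $\underline v\le v\le\bar v$. As a decreasing limit of continuous concave functions, $\bar v$ is upper semicontinuous and concave in $x$.

**2.4. Computability.** A function $v$ is *computable* if some algorithm, given a rational state and an integer $j\ge1$, returns its value to within $1/j$.

Finite horizons pose no difficulty. If $\psi$ is continuous and piecewise linear with rational data, then $T^t\psi$ can be approximated uniformly and effectively. One replaces $W$ and $M$ by piecewise linear approximations, controls the error by their moduli of continuity, and computes the iterates by elimination in linear inequalities. The same holds for $T+\epsilon$. Consequently $v_\epsilon$ is computable, uniformly in small rational $\epsilon$, and $\bar v$ is computable under the Interiority Hypothesis.

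## 3. An economy that counts

In this section $\gamma>1$ and $a=\gamma-1$. Fix any rational $g>0$ with $g^a\le1/4$, and let
$$p=(\delta g)^a.\tag{P}$$
Fix also a rational $\theta>1$ with $g\theta^{32}\le1$.

**3.1. Machines.** A *machine* has finitely many labels and two counters $n_1,n_2\ge0$. On input $n$, it starts from an initial label with counters $(n,0)$. A non-halting label tests whether one of the counters is zero. For each outcome, it prescribes an increment $\Delta$ in $\{-1,0,1\}^2$ and a next label. A counter is lowered only when it has just tested positive.

Some non-halting labels are marked. The run *signals* at step $s=0,1,\dots$ if its label at that step is marked. We need two classical facts.

**(M1)** There is a machine for which no decidable set contains all inputs on which it signals infinitely often and excludes all inputs on which it halts without signalling.

**(M2)** The set of machines that signal infinitely often on input $0$ is $\Pi^0_2$-complete.

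Both follow from Minsky's simulation of Turing machines by two counters [15, Chapter 14]. For (M1), use a recursively inseparable pair of enumerable sets. For (M2), signal at each new element of an enumerable set, and recall that being infinite is a $\Pi^0_2$-complete property of such sets [18].

**3.2. Graph.** We associate a finite directed graph with a machine. A *configuration* $(i,y,\tau)$ consists of a location $i$, registers $y=(y_0,\dots,y_4)$ in $\mathbb Z^5$ and an integer $\tau$. Register $y_0$ is a scale, $y_1$ and $y_2$ encode the counters, $y_3$ is a timer and $y_4$ governs exits.

An edge is either *free* or carries a *guard*, which is a linear form $f$ in
$$\mathcal F=\{\pm y_0,\ \pm y_1,\ \pm y_2,\ \pm y_3,\ \pm(y_1-2y_0),\ \pm(y_2-2y_0),\ y_4\}.$$
Guards never forbid a move. They determine its *payoff* $\pi=\theta^{f(y)-\tau}$, evaluated before the registers are updated. Free edges have payoff zero.

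There is one waiting location, and each label has an entry location. The entry of a halting label has no outgoing edges. Every other label also has a test location and, for each outcome of the test, three successive loop locations.

| Location | Edge 1 | Edge 2 |
|---|---|---|
| Waiting | Free. Adds $(32,32,32,0,2)$ to $y$ and $1$ to $\tau$, and stays. | Free. Goes to the entry of the initial label. |
| Entry | Free. Goes to the test. | *Exit*, present only at marked labels. Guard $y_4$. Ends the path. |
| Test of $n_j$ | Guard $y_j-2y_0$. Goes to the first loop of outcome "zero". | Guard $2y_0-y_j$. Goes to the first loop of outcome "positive". |
| Loop | *Tick*. Guard $-y_3$. Lowers $y_3$ by one, adds $d$ to $(y_0,y_1,y_2)$, and stays. | *Leave*. Guard $y_3$. Goes to the next loop. After the third loop, adds $1$ to $\tau$ and goes to the entry of the next label. |

For an outcome with increment $\Delta$, the three loops use
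$$d=(0,3,0),\qquad d=(0,0,3),\qquad d=(3,8\Delta_1,8\Delta_2).$$
The edges that enter these loops from outside overwrite $y_3$ with $y_1$, $y_2$ and $y_0$, respectively.

For $n\ge0$ and $k\ge1$, let
$$y^{n,k}=(L,(2n+1)L,L,0,2k),\qquad L=32(n+1)k.$$
The configuration $\mathrm{start}(n,k)$ is the entry of the initial label, with $y=y^{n,k}$ and $\tau=k$.

A *tree* is a non-empty set $H$ of finite paths from a given configuration that contains no exit and is closed under taking prefixes and appending free edges. Its *boundary* consists of the one-edge extensions of its paths that are not in $H$. Its *weight* $\Psi(H)$ is the sum of $\pi^{-a}$ over the boundary, where $\pi$ is the payoff of the last edge.

**Lemma 1** (Simulation)**.** *There are a constant $C$ and a summable positive sequence $(E_k)_{k\ge1}$, depending only on $\theta$, $\rho$ and $a$, with the following properties. Let $S$ be the set of steps at which the machine signals on input $n$.*

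*(a) If $S$ contains some $s\ge2k$, there is a path from $\mathrm{start}(n,k)$ that ends with an exit and whose payoffs satisfy $(\sum\pi^\rho)^{1/\rho}\le C\theta^{-k}$.*

*(b) There is a tree $H_k$ from $\mathrm{start}(n,k)$, finite if the machine halts, with*
$$\Psi(H_k)\le E_k+\sum_{s\in S}(4k2^s)^{3s}\,\theta^{a(s-k)}.$$

**3.3. Goods.** At each location $i$ there are a durable good $(i,*)$ and a good $(i,f)$ for each $f$ in $\mathcal F$. The state space is
$$X=\Big\{x\ge0:\ \sum_i\ \max_{f\in\mathcal F\cup\{*\}}x_{(i,f)}\le1\Big\}.$$
In the *basic economy*, shocks $0,1,2$ have probabilities $1-2p,p,p$. Shock $z$ acts on the goods at location $i$ as follows, all unspecified coefficients being zero.

- If $i$ has no edge $z$ (always the case for $z=0$), then $b(z)_{(i,*)}=1$.
- If edge $z$ has guard $f$, then $b(z)_{(i,f)}=1$.
- If edge $z$ leads to $i'$, write its update as $y'=Ry+u$ and $\tau'=\tau+\iota$, where $R$ is the identity or overwrites the timer. Then $f\circ R$ lies in $\mathcal F$ for every $f$ in $\mathcal F$, and we set
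$$A(z)_{(i',*),(i,*)}=1,\qquad A(z)_{(i',f),(i,f\circ R)}=g\,\theta^{f(u)-\iota}.$$

Since $|f(u)|\le32$, all coefficients are at most one. Thus $X$ is invariant and consumption is at most one.

Let $[i,y,\tau;m,h]$ be the vector with $m$ units of $(i,*)$, with $h\theta^{f(y)-\tau}$ units of each $(i,f)$, and with nothing elsewhere. At such a state, an edge with payoff $\pi$ yields consumption $h\pi$. It leads to $[i',y',\tau';m,gh]$, or to $0$ if it is an exit. A shock with no corresponding edge yields consumption $m$ and leads to $0$.

The *restart economy* has shocks $0,1,2,3$, with probabilities $1-3p,p,p,p$. Shocks $0,1,2$ act as before, while
$$b(3)=0,\qquad A(3)x=\Big(\sum_i x_{(i,*)}\Big)\xi,\qquad \xi=[\text{waiting},y^{0,1},1;1,\theta^{-32}]\in X.$$

**Lemma 2** (Bounds on values)**.** *Let $x=[i,y,\tau;m,h]$ lie in $X$, with $m,h>0$. Paths and trees start from $(i,y,\tau)$.*

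*(a) In either economy, for every fixed point $v$ and every path ending with an exit,*
$$(Mv)(x)\le\frac{h}{\delta g}\Big(\sum\pi^\rho\Big)^{1/\rho}.$$

*(b) In the basic economy, for every tree $H$,*
$$(M\bar v)(x)^{-a}\le2(\kappa m)^{-a}+(\kappa h)^{-a}\Psi(H).$$
*If $H$ is finite, this holds for every fixed point.*

*(c) In the restart economy, the bound in (b) holds for $\bar v$ at $x=\xi$ with its right-hand side doubled.*

## 4. Computable values

We begin with the positive result. For $\gamma<1$, a familiar change of scale makes the operator a contraction (see [11, Section 5]). The borderline case $\gamma=1$ needs a separate argument. As in [4], we mix an optimal plan with a reference plan, but the reference plan may now vanish exponentially fast.

**Proposition 1** (Low risk aversion)**.** *If $\gamma\le1$, the greatest fixed point of every polyhedral program is a computable function.*

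The algorithm is allowed to depend on the program. Even with this freedom, the conclusion fails for every larger $\gamma$, and it fails for every selection among the fixed points.

**Proposition 2** (No computable value)**.** *Let $\gamma>1$ and let $p$ satisfy (P). There is a linear economy with shock probabilities $(1-2p,p,p)$ in which no fixed point of the Bellman operator is computable. Moreover, for no $K>1$ is there an algorithm that, given any rational state $(x,z)$, returns a rational $r$ with*
$$\underline v(x,z)/K\le r\le K\,\bar v(x,z).$$

**Example 1** (Long-run risk preferences)**.** Take $\beta=0.998$, $\rho=1/3$ and $\gamma=10$, as in Bansal and Yaron [1]. With $g=0.85$, all data of the economy are rational and $p$ is about $0.22$.

**Remark 1** (Choice)**.** The difficulty is already present when there is nothing to choose. One may also allow free disposal, $G(x,z)=[0,A(z)x]$. The extreme orbits are increasing in $x$, so the extreme fixed points do not change.

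## 5. Uniqueness

A property of a program is $\Pi^0_2$ if it can be written as "for every $j$ there is $t$ such that $R(j,t)$", where $R$ is decidable from the data. It is $\Pi^0_2$-*complete* if every property of this form reduces to it computably. A complete property cannot be written with the quantifiers in the opposite order [18].

**Proposition 3** (Uniqueness)**.** *Let $\gamma>1$ and let $p$ satisfy (P). Among linear economies with shock probabilities $(1-3p,p,p,p)$ and any finite number of goods, having a unique fixed point is $\Pi^0_2$-complete.*

In particular, neither uniqueness nor multiplicity always has a finite, mechanically verifiable certificate.

The proposition also limits improvements of the Interiority Hypothesis. In a linear economy, interiority at $(x,z)$ depends on $x$ only through its support. One can therefore compute finitely many representative non-trivial states, and the hypothesis reads: *there are* a rational $\epsilon>0$ and a date $t_0$ such that, *for every* history longer than $t_0$ from these states, consumption exceeds $\epsilon$. By Proposition 3, any sufficient condition of this form misses some economy with a unique value, whatever decidable test replaces the final inequality.

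## 6. The perturbation method

Let $\|\cdot\|$ be the supremum norm on $X\times Z$.

**Proposition 4** (No computable rate)**.** *In the economy of Proposition 2, both $\|v_{1/j}-\bar v\|$ and $\|T^j1-\bar v\|$ tend to zero. However, for every computable sequence of positive rationals $r_j\to0$, each of them exceeds $r_j$ for infinitely many $j$.*

Thus, in one fixed economy, the error of the perturbation is not of the order of any power of $\epsilon$, nor of the reciprocal of any iterated logarithm of $1/\epsilon$. The limit theorem in [4, Proposition 4] cannot be supplemented by a computable rate, even one with constants that depend on the economy.

## 7. Comments

Checking a counter machine by nonnegative weights goes back to Freivalds [10] and Condon and Lipton [8]. Undecidability for probabilistic automata was carried over to matrix products by Blondel and Tsitsiklis [5], and to partially observed decision problems by Madani, Hanks and Condon [13]. Chadha, Sistla and Viswanathan [7] place the isolation of cut-points at the second level of the arithmetical hierarchy. These are the closest technical precedents.

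Those results concern a best or worst sequence of matrices, and additively discounted values remain approximable. Here the agent discounts the future and aggregates all histories through a smooth certainty equivalent. All erroneous histories must therefore be controlled together, which is the purpose of the expanding scale in Lemma 1. The bounds in Lemma 2 are analogues of the path and cutset bounds for the resistance of a tree [12]. In economic theory, the non-computable equilibria of Richter and Wong [16] are a precedent for Proposition 2.

Our results are consistent with the uniqueness theorems of Marinacci and Montrucchio [14] for Thompson aggregators, which concern interior plans. They are also consistent with the spectral characterization of Borovička and Stachurski [6], which concerns strictly positive consumption with growth driven by a well-behaved Markov state.

Finally, these are worst-case results. The probabilities allowed by (P) are dense in $(0,\delta^a/4)$, but the equality is used exactly, and we make no claim about generic economies or about economies with few goods. An intertemporal elasticity below one falls outside the assumptions of [4] and is not treated here.

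## Appendix: Proofs

**Proof of Lemma 1.** During step $s$ of the machine, $\tau=k+s\le k2^s$. Let $D_s=2k2^s$. Call an edge in step $s$ *fair* if it is free, or if it is not an exit and its guard is less than $D_s$. Let $H_k$ consist of all paths of fair edges from $\mathrm{start}(n,k)$. This is a tree.

*Step 1 (Fair paths follow the machine).* At the beginning of step $s$, let $n_1,n_2$ be the true counters and set $e_j=y_j-(2n_j+1)y_0$ for $j=1,2$. We show by induction that a fair path is at the true label and that
$$y_0-|e_j|\ge3k4^s>D_s.\tag{1}$$
Initially $e_j=0$ and $y_0=L$, so this holds.

Assume the claim up to step $s$. Since $y_j-2y_0=(2n_j-1)y_0+e_j$, the correct edge of the test has a negative guard and the other has a guard above $D_s$. Only the correct edge is fair.

By (1), each loop starts with a positive timer. A fair path leaves it with $-D_s\le y_3<D_s$. The loop timed by $y_j$ therefore has $y_j+\eta_j$ ticks, where $|\eta_j|\le D_s$ and $\eta_j$ takes at most $2D_s$ values. At the beginning of the next step,
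$$y_0'=4y_0+3\eta_0,\qquad y_j'=4y_j+3\eta_j+8\Delta_j(y_0+\eta_0).$$
With $n_j'=n_j+\Delta_j\le n+s+1$, this gives
$$e_j'=4e_j+3\eta_j+(8\Delta_j-6n_j'-3)\eta_0,$$
and so $|e_j'|\le4|e_j|+(20+6n+6s)D_s$. Summing over the steps so far,
$$\frac{|e_j'|}{4^{s+1}}\le\sum_{r\ge0}\frac{(20+6n+6r)D_r}{4^{r+1}}=(26+6n)k,\qquad \frac{y_0'}{4^{s+1}}\ge L-\sum_{r\ge0}\frac{3D_r}{4^{r+1}}=L-3k.$$
As $L-(29+6n)k\ge3k$, the induction is complete. In particular, $H_k$ is finite if the machine halts.

*Step 2 (A path with small payoffs).* Take the fair path that leaves every loop at $y_3=0$. In step $r$, its test pays at most $\theta^{-k-r}$. In each loop its guards are distinct nonpositive integers, so the $\rho$-th powers of the payoffs sum to at most $\theta^{-\rho(k+r)}/(1-\theta^{-\rho})$.

Take the exit at a signalling step $s\ge2k$. Its payoff is $\theta^{k-s}\le\theta^{-k}$. Altogether,
$$\sum\pi^\rho\le5(1-\theta^{-\rho})^{-2}\theta^{-\rho k},$$
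which proves (a).

*Step 3 (Weight of the tree).* At most $(2D_s)^{3s}=(4k2^s)^{3s}$ fair paths reach the beginning of step $s$. If $s$ is in $S$, each has an exit with payoff $\theta^{k-s}$. This accounts for the sum over $S$ in (b).

Every other boundary edge in step $s$ has guard $D_s+l$ for some integer $l\ge0$, and hence payoff at least $\theta^{k2^s+l}$. A fair path reaching the test produces one such edge. A fair path entering a loop produces one unfair tick and a family of unfair leaves with distinct guards. At most $(4k2^s)^{3s+2}$ fair paths enter each of the three loops. These edges thus contribute at most
$$E_k=\Big(4+\frac{3}{1-\theta^{-a}}\Big)\sum_{s\ge0}(4k2^s)^{3s+2}\,\theta^{-ak2^s}.$$
Grouping the pairs $(k,s)$ by $q=k2^s$, we bound $\sum_kE_k$ by a constant times
$$\sum_{q\ge1}(1+\log_2q)(4q)^{3\log_2q+2}\,\theta^{-aq}<\infty.\qquad\square$$

**Proof of Lemma 2.** Let $v$ be a fixed point and $V=Mv$. Since $v(0,z)=\delta V(0)$ for all $z$, we have $V(0)=0$. For $z$ in $\{1,2\}$ and any state $x$, condition (P) gives $V(x)\le p^{-1/a}v(x,z)=v(x,z)/(\delta g)$. Hence
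$$V(x)^\rho\le(\delta g)^{-\rho}(b(z)\cdot x)^\rho+g^{-\rho}V(A(z)x)^\rho.$$
Along the given path, consumption after $t$ edges is $hg^t\pi$, and the exit leads to $0$. Iterating the inequality, the powers of $g$ cancel. This proves (a).

For (b), let $U_j=(MT^j1)^{-a}$. These functions are finite, because $T^j1\ge\delta^j$. They increase with $j$, and $U_0=1$. Moreover,
$$U_{j+1}(x)\le\sum_z p_z\min\big\{(\kappa\,b(z)\cdot x)^{-a},\ \delta^{-a}U_j(A(z)x)\big\},\tag{2}$$
with $0^{-a}=\infty$.

Expand $U_j(x)$ by (2). Use the second term of the minimum for edges that stay in $H$, and the first term for all other shocks. Since $p\delta^{-a}=g^a$, a path of length $t$ in $H$ receives the coefficient $g^{at}$. There are at most $2^t$ such paths, and $\sum_t(2g^a)^t\le2$. Three kinds of terms remain.

- Shocks without an edge yield consumption $m$. Together they contribute at most $2(\kappa m)^{-a}$.
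- A boundary edge after a path of length $t$ contributes at most $g^{at}(\kappa hg^t\pi)^{-a}=(\kappa h\pi)^{-a}$.
- Paths of length $j$ contribute at most $(2g^a)^j\le2^{-j}$.

Therefore
$$U_j(x)\le2(\kappa m)^{-a}+(\kappa h)^{-a}\Psi(H)+2^{-j},\tag{3}$$
and the bound for $\bar v$ follows as $j\to\infty$.

For any fixed point $v$, the function $(Mv)^{-a}$, possibly infinite, satisfies (2) in place of both $U_j$ and $U_{j+1}$. If $H$ is finite, the expansion terminates with no terms of the third kind. This completes (b).

For (c), we have $m=1$, so shock $3$ leads to $\xi$ from the end of every path in $H$. Use the second term of the minimum for this shock. This adds to the right-hand side of (3) at most
$$\sum_t(2g^a)^t\,g^a\,U_j(\xi)\le\tfrac12U_j(\xi).$$
As $U_j(\xi)$ is finite, we may subtract this term and let $j\to\infty$. $\square$

**Proof of Proposition 1.** Suppose first that $\gamma<1$, and let $r=\min\{\rho,1-\gamma\}$. Minkowski's inequality, with exponents $(1-\gamma)/r$ and $\rho/r$, gives
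$$\|(Tv)^r-(Tv')^r\|\le\delta^r\|v^r-v'^r\|.$$
The extreme orbits thus have the same limit, which is computable.

Now let $\gamma=1$. We construct a rational piecewise linear $\psi$, with $0\le\psi\le\bar v$, such that $T^t\psi\to\bar v$ pointwise. Since $T^t\psi\le\bar v\le T^t1$, it then suffices to iterate until the two bounds are close.

*Step 1 (Lower bound).* For each non-empty face $F$ of $X$, let $e_F$ be the average of its vertices. If $\bar v(e_F,z)=0$, then $\bar v(\cdot,z)$ vanishes on $F$, being concave and nonnegative.

Choose rationals $r(F,z)$ in $[0,\bar v(e_F,z)]$, positive whenever $\bar v(e_F,z)$ is. Let $r_*$ in $(0,1]$ be a lower bound for the positive ones. Define $\psi(x,z)$ as the maximum of $\sum_F\lambda_Fr(F,z)$ over all convex combinations with $\sum_F\lambda_Fe_F=x$. This function is continuous, concave and piecewise linear, and $\psi\le\bar v$ by concavity of $\bar v$.

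*Step 2 (Reference plan).* Given $(F,z)$, let $F'$ be the smallest face containing the convex set $G(F,z)$. Some $x$ in $F$ has a successor in the relative interior of $F'$. So does $e_F$, because it is a convex combination of points of $F$ with positive weight on $x$.

Fix $(x_0,z_0)$ with $\bar v(x_0,z_0)>0$, the other case being trivial. Let $F_0$ be the smallest face containing $x_0$, and let $F_{t+1}$ be obtained from $(F_t,z_t)$ as above. Every feasible plan has $x_t$ in $F_t$.

Say that $x$ *contains a share* $\nu$ of $e_F$ if $x=\nu e_F+(1-\nu)x'$ for some $x'$ in $X$. Choose $\nu$ in $(0,1)$ so that $x_0$ contains a share $\nu$ of $e_{F_0}$ and, for each $(F,z)$, some successor of $e_F$ contains a share $\nu$ of $e_{F'}$. By convexity, there is a plan $\hat x$ such that $\hat x_t$ contains a share $\nu^{t+1}$ of $e_{F_t}$.

Let $\bar x$ be a plan that attains the maximum in the Bellman equation for $\bar v$ at every date, and let $\bar c$ be its consumption. It exists by upper semicontinuity. As $\bar v\le1$, Step 1 gives
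$$\psi(\hat x_t,z_t)\ge\nu^{t+1}r(F_t,z_t)\ge r_*\nu^{t+1}\,\bar v(\bar x_t,z_t).$$
Fix $\lambda$ in $(0,1)$ and use the plan $(1-\lambda)\bar x+\lambda\hat x$. By concavity of $\psi$ and homogeneity of preferences,
$$(T^t\psi)(x_0,z_0)\ge(1-\lambda)u_0.$$
Here $(u_s)_{s\le t}$ is the recursive utility of $\bar c$ with terminal value $u_t=\epsilon_t\bar v(\bar x_t,z_t)$, and $\epsilon_t=\lambda r_*\nu^{t+1}$.

*Step 3 (The terminal loss is negligible).* Let $w_s=\bar v(\bar x_s,z_s)^\rho$, so that
$$w_s=(1-\beta)\bar c_s^{\,\rho}+\beta\exp\mathbb E_s\log w_{s+1}.$$
Let $\phi_s$ in $[0,1]$ be the ratio of the second summand to $w_s$, with $\phi_s=0$ if $w_s=0$. Using $1-\phi+\phi q\ge q^\phi$ for $q>0$, backward induction yields
$$u_s^\rho\ge w_s\,\epsilon_t^{\,\rho\,\mathbb E_s[\phi_s\cdots\phi_{t-1}]}.$$
Thus $u_0\ge\epsilon_t^{P_t}\bar v(x_0,z_0)$, where $P_t=\mathbb E[\phi_0\cdots\phi_{t-1}]$.

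Set $\alpha=-\log\beta>0$ and $Y_s=1+\alpha-\log w_s\ge1+\alpha$. When $\phi_s>0$, we have $\mathbb E_sY_{s+1}=Y_s-\alpha-\log\phi_s$. Since $-\phi\log\phi\le1-\phi$,
$$\phi_s\,\mathbb E_sY_{s+1}\le\phi_s(Y_s-\alpha)+1-\phi_s\le Y_s-\alpha.$$
The outer inequality also holds when $\phi_s=0$, with $0\cdot\infty=0$.

Multiplying by $\phi_0\cdots\phi_{s-1}$, taking expectations and summing, we obtain $\alpha\sum_tP_t\le Y_0<\infty$. As $P_t$ is nonincreasing, $tP_t\to0$, and hence $\epsilon_t^{P_t}\to1$. Therefore
$$\liminf_t\,(T^t\psi)(x_0,z_0)\ge(1-\lambda)\bar v(x_0,z_0).$$
Since $\lambda$ is arbitrary, the proof is complete. $\square$

**Proof of Proposition 2.** Take the basic economy of the machine in (M1). For $n\ge0$ and $k\ge1$, set $\sigma=\theta^{-(2n+1)L}$ and
$$x^{n,k}=[\text{waiting},y^{n,k},k;\sigma,\sigma].$$
Every form in $\mathcal F$ is at most $(2n+1)L$ at $y^{n,k}$, so this is a rational point of $X$.

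Shock $2$ yields no consumption and leads to the state $x'$ that encodes $\mathrm{start}(n,k)$, with $m=\sigma$ and $h=g\sigma$. Hence $v(x^{n,k},2)=\delta(Mv)(x')$ for every fixed point $v$.

If the machine signals infinitely often on input $n$, Lemmas 1(a) and 2(a) give
$$\bar v(x^{n,k},2)\le\sigma\,C\theta^{-k}.$$
If it halts without signalling, Lemmas 1(b) and 2(b) give
$$\underline v(x^{n,k},2)\ge\sigma\,C',\qquad C'=\delta\kappa\Big(2+g^{-a}\sum_lE_l\Big)^{-1/a}>0.$$
Neither constant depends on $n$ or $k$.

Given $K>1$, fix $k$ and a rational $q$ with $KC\theta^{-k}<q<C'/K$. An algorithm as in the statement, applied to $(x^{n,k},2)$, would return $r<q\sigma$ in the first case and $r>q\sigma$ in the second. Since $\sigma$ is computable from $n$, this contradicts (M1).

If some fixed point were computable, evaluating it to within a sufficiently small fixed multiple of $\sigma$ would separate the two cases in the same way. $\square$

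**Proof of Proposition 3.** The continuous functions $T^t1-T^t0$ decrease to $\bar v-\underline v$. By Dini's theorem, uniqueness holds if and only if for every $j$ there is $t$ with $\|T^t1-T^t0\|<1/j$. When this strict inequality is true, a finite computation confirms it. Hence uniqueness is $\Pi^0_2$.

For completeness, take any machine and form its restart economy, whose data are computable from the machine. The function $v^0(x,z)=\kappa\,b(z)\cdot x$ vanishes at $z=3$. Thus $Mv^0=0$, and $v^0$ is a fixed point. By (M2), it suffices to show that it is the only one exactly when the machine signals infinitely often on input $0$.

From the configuration encoded by $\xi$, taking edge 1 exactly $k-1$ times and then edge 2 leads to $\mathrm{start}(0,k)$. All these edges are free.

Suppose that there are infinitely many signals, and let $v$ be a fixed point. Lemmas 1(a) and 2(a) give $(Mv)(m\xi)\le C\theta^{-k}/(\delta g)$ for every $k$ and every $m$ in $(0,1]$. Hence $(Mv)(m\xi)=0$, as is also the case for $m=0$. It follows that $v(x,3)=0$ for every $x$. Therefore $Mv=0$ and $v=v^0$.

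Suppose instead that the set $S$ of signalling steps is finite. Form a tree $H$ from all paths that remain at the waiting location and, for each $k$, the path to $\mathrm{start}(0,k)$ followed by the paths of $H_k$. By Lemma 1(b),
$$\Psi(H)\le\sum_kE_k+\sum_{s\in S}\sum_k(4k2^s)^{3s}\theta^{a(s-k)}<\infty.$$
Lemma 2(c) now gives $\bar v(\xi,3)=\delta(M\bar v)(\xi)>0=v^0(\xi,3)$. $\square$

**Proof of Proposition 4.** A finite concave function on a polytope is lower semicontinuous [17, Theorems 10.2 and 20.5]. Thus $\bar v$ is continuous, and both sequences converge uniformly by Dini's theorem.

Suppose that either error were at most $r_j$ for all large $j$. Given a desired accuracy, we could search for a large $j$ with $r_j$ below half of it, and then compute $v_{1/j}$ or $T^j1$ to within the other half. This would make $\bar v$ computable, contrary to Proposition 2. $\square$
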